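# Stochastic dominance and near-optimality of the score-adjusted Dirichlet shape estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score-adjusted estimator (SA) and the pooled moment estimator (M2) of the Dirichlet shape parameters have incomparable asymptotic covariance matrices unless all parameters are equal. In three or more dimensions, either one can have the smaller variance for a given parameter. We ask which of them fits the distribution better. We prove that the limiting Kullback–Leibler loss of SA is strictly stochastically smaller than that of M2, for every shape vector and in every dimension. We also compare SA with the whole class of moment-type estimators that are proportional to the sample mean. It has smaller generalized variance than every member that uses only first and second moments. Moreover, no member improves on its generalized variance or its limiting loss by a factor greater than $9/8$. This constant is best possible, and no finite constant works for M2.

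## 1 Introduction

The Dirichlet distribution is a basic model for random proportions, and its likelihood equations must be solved numerically (Minka 2000). This has motivated a search for explicit estimators. The classical ones use first and second moments (Ng et al. 2011). A newer family uses the covariance between an observation and its logarithm. It was developed for the gamma and beta distributions by Ye and Chen (2017), Tamae et al. (2020) and Papadatos (2022), and its Dirichlet version, SA, is due to Oikonomidis and Trevezas (2023). Full asymptotic efficiency can be recovered through an additional likelihood-based correction (Chang et al. 2023). Our concern is with the uncorrected estimators.

The closest earlier work is Oikonomidis and Trevezas (2026). They introduced M2 and showed that it improves componentwise on the usual moment estimator M1 in dimension $k\ge3$, and equals it for $k=2$. They then compared the asymptotic covariance matrices $T$ of SA and $W$ of M2. The difference $W-T$ is positive semidefinite when the parameters are equal and indefinite otherwise. Its diagonal is positive if $k=2$ or if all parameters are at least $1$, but it can have negative entries when a parameter is small.

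Componentwise variances depend on the parametrization and ignore correlations. We therefore ask a different question: *which estimator gives a fitted distribution closer to the true one?* The answer involves no condition on the parameters. Theorem 2 shows that the Kullback–Leibler loss of SA is asymptotically less likely than that of M2 to exceed any given level. This is an asymptotic form of stochastic domination in the sense of Hwang (1985).

We then ask how much further one could go. Both estimators multiply the sample mean by an estimate of the total concentration. Theorem 1 shows that no such estimate based on first and second moments attains the generalized variance of SA. Theorem 3 shows that even the best such estimate, which maximizes the likelihood, gains less than a factor $9/8$ over SA, whatever the dimension.

Section 2 sets out the notation and the results we quote. Section 3 describes the class of estimators. Section 4 compares generalized variances, and Section 5 proves the stochastic dominance. Section 6 establishes the constant $9/8$, and Section 7 concludes. Two auxiliary lemmas are proved in the Appendix.

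## 2 Background

Throughout, $k\ge2$, $[k]=\{1,\dots,k\}$ and $\alpha\in\mathbb R_+^k=(0,\infty)^k$. The vector $X\sim\mathcal D_k(\alpha)$ has density proportional to $\prod_i x_i^{\alpha_i-1}$ on the simplex. A bar denotes an average over a random sample of size $N$, and $e_h(\alpha)=\mathbb E\,h(X)$. We write
$$
\alpha_0=\sum_i\alpha_i,\qquad \mu=\frac{\alpha}{\alpha_0},\qquad D=\operatorname{diag}(\alpha),\qquad \kappa=\frac{\alpha_0}{\alpha_0+1},\qquad b=\alpha_0^2-\sum_i\alpha_i^2,
$$
and, with $\psi_1$ the trigamma function,
$$
f(t)=t\psi_1(t),\qquad g(t)=t\psi_1(t+1)=f(t)-1/t .
$$

The score is $\ell=\ln X-\mathbb E\ln X$, and the Fisher information is $F=\operatorname{diag}\{\psi_1(\alpha_i)\}-\psi_1(\alpha_0)\mathbf 1\mathbf 1^\top$. Set
$$
S=\alpha^\top\ell,\qquad \eta=F\alpha,\qquad J=\alpha^\top\eta=\mathbb E S^2 .
$$
By Lemma 6 of the Appendix, $f$ is strictly decreasing, so $\eta_i=f(\alpha_i)-f(\alpha_0)>0$. Differentiation under the integral gives
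$$
\operatorname{Cov}(h(X),S)=\tfrac{d}{dt}\,e_h(t\alpha)\big|_{t=1}. \tag{1}
$$
By (1) and the usual Dirichlet moments, $\xi=\alpha_0X-\alpha$ satisfies
$$
\mathbb E(\xi S)=0,\qquad \mathbb V(\xi)=\kappa\,(D-\alpha\alpha^\top/\alpha_0). \tag{2}
$$

**Proposition 1** (Oikonomidis and Trevezas 2023, 2026). *The estimators*
$$
\hat\alpha^{\rm SA}=\frac{k-1}{\sum_i\big(\overline{X_i\ln X_i}-\overline{X_i}\;\overline{\ln X_i}\big)}\,\overline X,\qquad
\hat\alpha^{\rm M2}=\frac{1-\sum_i\overline{X_i^2}}{\sum_i\big(\overline{X_i^2}-\overline{X_i}^{\,2}\big)}\,\overline X
$$
*are consistent and asymptotically normal, with respective covariance matrices*
$$
T_{ij}=\kappa\alpha_i\delta_{ij}-\frac{\kappa(\alpha_i+\alpha_j)}{k-1}+\frac{s+(k-1)(\alpha_0+2)}{(\alpha_0+1)(k-1)^2}\,\alpha_i\alpha_j,
$$
$$
W_{ij}=\kappa\alpha_i\delta_{ij}+\frac{2\alpha_0\alpha_i\alpha_j(\alpha_i+\alpha_j)}{b(\alpha_0+2)}+\gamma\,\alpha_i\alpha_j .
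$$
*Here $s=\sum_i(\alpha_0-\alpha_i)f(\alpha_i)$, and $\gamma$ is an explicit scalar function of $\alpha$.*

Our proofs do not use the value of $\gamma$. We next define the criterion of comparison.

**Definition 1.** Suppose that $\sqrt N(\hat\alpha-\alpha)\to\mathcal N_k(0,C)$ in law. The *canonical variances* of $\hat\alpha$ are the eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of $FC$. Its *limiting loss* is $\mathcal L=\sum_j\lambda_jY_j$, where the $Y_j$ are independent $\chi^2_1$ variables.

A second-order Taylor expansion shows that
$$
2N\,\mathrm{KL}\big(\mathcal D_k(\alpha)\,\|\,\mathcal D_k(\hat\alpha)\big)\longrightarrow\mathcal L\quad\text{in law}.
$$
Up to constant factors, the reversed divergence and the squared Hellinger distance have the same limit. The canonical variances are invariant under smooth reparametrization. Their product is $\det F$ times the generalized variance $\det C$, and $1/\lambda_1$ is the lowest efficiency of $\hat\alpha$ over all linear combinations of the parameters.

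**Proposition 2** (Yu 2011, Theorem 1 and Corollary 1). *Let $\lambda,\nu\in\mathbb R_+^k$. If $(\ln\lambda_j)$ is majorized by $(\ln\nu_j)$, then $\mathbb P(\sum_j\lambda_jY_j>t)\le\mathbb P(\sum_j\nu_jY_j>t)$ for all $t$.*

## 3 Estimators proportional to the sample mean

In this section, we reduce the covariance matrix of any such estimator to a vector of weights and one scalar.

**Definition 2.** Let $h$ be a vector-valued function with finite second moments under every $\mathcal D_k(\alpha)$. Let $u$ be continuously differentiable near each $e_h(\alpha)$, with $u(e_h(\alpha))=\alpha_0$ for all $\alpha$. Then $u\big(\overline{h(X)}\big)\,\overline X$ is a *mean-matching* estimator. It is *quadratic* if the components of $h$ are polynomials of degree at most two.

Both SA and M2 are mean-matching, and M2 is quadratic. A third example, denoted PL, maximizes the likelihood along the ray $\{t\overline X:t>0\}$. This is a pseudo maximum likelihood estimator in the sense of Gong and Samaniego (1981); see also Minka (2000). It solves
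$$
\hat\alpha^\top\big\{\overline{\ln X}-e_{\ln}(\hat\alpha)\big\}=0,\qquad \hat\alpha=t\overline X. \tag{3}
$$
The root is unique by strict concavity. At the population moments, the derivative of the left side in $t$ is $-J/\alpha_0\ne0$. Hence PL is mean-matching by the implicit function theorem.

For any mean-matching estimator, the delta method gives
$$
C=\mathbb V(\xi+\alpha H),\qquad H=\alpha_0^{-1}\nabla u(e_h(\alpha))^\top\{h(X)-e_h(\alpha)\}.
$$
Differentiating the identity $u(e_h(\alpha))\,\mathbb EX=\alpha$ gives $\mathbb E\{(\xi+\alpha H)\ell^\top\}=I_k$. This implies the information inequality $\lambda_k\ge1$ and, by (2), $\mathbb E(HS)=1$.

Regressing $H$ on $\xi$, write
$$
H=R-\sum_i\frac{\beta_i}{\alpha_i}\,\xi_i,\qquad \mathbb E(R\xi)=0,\qquad \sum_i\beta_i=1,\qquad \rho=\mathbb ER^2 .
$$
The only linear relation among the $\xi_i$ is $\sum_i\xi_i=0$, so the normalization determines $\beta$ uniquely. We call $\beta$ the *weights* and $\rho$ the *residual variance* of the estimator. By (2),
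$$
\mathbb E(RS)=1. \tag{4}
$$

**Lemma 1.** *With $\Pi=I_k-\alpha\beta^\top D^{-1}$,*
$$
C=\kappa\,\Pi D\Pi^\top+\rho\,\alpha\alpha^\top
=\kappa\Big\{D-\alpha\beta^\top-\beta\alpha^\top+\Big(\sum_i\frac{\beta_i^2}{\alpha_i}\Big)\alpha\alpha^\top\Big\}+\rho\,\alpha\alpha^\top. \tag{5}
$$

*Proof.* We have $\xi+\alpha H=\Pi\xi+\alpha R$, and the two terms are uncorrelated. Since $\Pi\alpha=0$, the formula follows from (2). ∎

**Proposition 3.** *The weights of the three estimators are*
$$
\beta_i^{\rm PL}=\frac{\alpha_i\eta_i}{J},\qquad
\beta_i^{\rm SA}=\frac{1-\mu_i}{k-1},\qquad
\beta_i^{\rm M2}=\frac{\alpha_i}{\alpha_0+2}\left\{\frac{2(\alpha_0+1)(\alpha_0-\alpha_i)}{b}-1\right\}.
$$
*Moreover,*
$$
\rho_{\rm PL}=\frac1J,\qquad \rho_{\rm SA}=\frac{1+x}{k-1},\qquad\text{where}\quad x=\kappa\sum_i\beta_i^{\rm SA}g(\alpha_i). \tag{6}
$$

*Proof.* Linearizing (3) gives $\alpha^\top\{\ell-F(\xi+\alpha H)\}=0$, that is, $H=(S-\eta^\top\xi)/J$. By (2), $R=S/J$, which settles PL.

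The vectors stated for SA and M2 each sum to one. Substituted in (5), they reproduce $T$ and $W$ up to a multiple of $\alpha\alpha^\top$. This identifies them: if $\alpha d^\top+d\alpha^\top$ is a multiple of $\alpha\alpha^\top$ and $\sum_id_i=0$, then $d=0$.

For SA,
$$
(k-1)^2\alpha_0\sum_i\frac{\beta_i^2}{\alpha_i}=\sum_i\frac{\alpha_0-\alpha_i}{\alpha_i}-(k-1).
$$
Equating the remaining multiples of $\alpha\alpha^\top$ in (5) and $T$ therefore yields
$$
(\alpha_0+1)(k-1)^2\rho_{\rm SA}=(k-1)(\alpha_0+1)+\sum_i(\alpha_0-\alpha_i)\Big\{f(\alpha_i)-\frac1{\alpha_i}\Big\},
$$
which is (6). ∎

The terms $1/\alpha_i$, which inflate the componentwise variances of SA when a parameter is small, have cancelled from $\rho_{\rm SA}$.

We now choose coordinates that suit all mean-matching estimators at once. By simultaneous diagonalization, the hyperplane $\alpha^\perp$ has a basis $z_1,\dots,z_{k-1}$ with
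$$
z_i^\top F^{-1}z_j=\delta_{ij},\qquad z_i^\top Dz_j=\sigma_j\delta_{ij},\qquad \sigma_1\ge\dots\ge\sigma_{k-1}>0.
$$
Put $z_k=\eta/\sqrt J$ and $Z=[z_1,\dots,z_k]$. Since $F^{-1}\eta=\alpha$, we have $Z^\top F^{-1}Z=I_k$, and so $ZZ^\top=F$.

**Lemma 2.** *The canonical variances of a mean-matching estimator are the squared singular values of*
$$
B=\begin{pmatrix}\operatorname{diag}(\sqrt{\kappa\sigma_j})&0\\ v^\top&\sqrt{J\rho}\end{pmatrix},\qquad
v_j=\sqrt{\frac{\kappa J}{\sigma_j}}\;z_j^\top(\beta^{\rm PL}-\beta),\quad j<k.
$$

*Proof.* The matrix $FC=ZZ^\top C$ has the same eigenvalues as $Z^\top CZ$. For $j<k$ we have $\Pi^\top z_j=z_j$. The vector $\Pi^\top z_k=\sqrt J\,D^{-1}(\beta^{\rm PL}-\beta)$ lies in $\alpha^\perp$, so it equals
$$
\sqrt J\sum_{j<k}\sigma_j^{-1}\{z_j^\top(\beta^{\rm PL}-\beta)\}\,z_j .
$$
Also, $Z^\top\alpha=(0,\dots,0,\sqrt J)^\top$. The first expression in (5) now gives $Z^\top CZ=BB^\top$. ∎

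**Corollary 1.** *For every mean-matching estimator,*
$$
\lambda_j\ge\lambda_j^{\rm PL},\quad j\in[k],\qquad\text{and}\qquad \prod_{j=1}^k\frac{\lambda_j}{\lambda_j^{\rm PL}}=\frac{\det C}{\det C_{\rm PL}}=J\rho .
$$

*Proof.* For PL, $BB^\top=\operatorname{diag}(\kappa\sigma_1,\dots,\kappa\sigma_{k-1},1)$, and this list is nonincreasing by the information inequality. For any other estimator, Cauchy interlacing gives $\lambda_j\ge\kappa\sigma_j$ for $j<k$, while $\lambda_k\ge1$. The product formula holds because $B$ is triangular. ∎

## 4 Generalized variance comparison with quadratic estimators

By Corollary 1, generalized variances are ordered by $\rho$. We bound $\rho$ from below for all quadratic estimators.

**Lemma 3.** *Every quadratic estimator has $\rho\ge1/J_2$, where*
$$
J_2=\frac{(k-1)(\alpha_0+2)(\alpha_0+3)}{2(\alpha_0+1)^2}\sum_i\beta_i^{\rm SA}\frac{\alpha_i}{\alpha_i+1}.
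$$

*Proof.* Let $\mathcal P$ be the space of polynomials in $X$ of degree at most two that are centered and uncorrelated with $X$. Then $R\in\mathcal P$. We compute the projection of $S$ onto $\mathcal P$.

Let $P_i$ be the monic orthogonal polynomial of degree two in $X_i\sim\mathrm{Beta}(\alpha_i,\alpha_0-\alpha_i)$. Rodrigues' formula and two integrations by parts give
$$
\mathbb E\{P_i\,\phi(X_i)\}=\frac{\mathbb E\{X_i^2(1-X_i)^2\phi''(X_i)\}}{(\alpha_0+1)(\alpha_0+2)}
$$
for $\phi(t)=t^2$ and $\phi(t)=\ln t$. The boundary terms vanish because both beta parameters are positive. Hence
$$
c_i:=\frac{\mathbb E(P_i\ln X_i)}{\mathbb EP_i^2}=-\frac{\mathbb E(1-X_i)^2}{2\,\mathbb E\{X_i^2(1-X_i)^2\}}=-\frac{(\alpha_0+2)(\alpha_0+3)}{2\alpha_i(\alpha_i+1)}.
$$

The vector $(X_j)_{j\ne i}/(1-X_i)$ is independent of $X_i$. Conditioning on $X_i$ therefore maps polynomials in $X$ to polynomials in $X_i$ without raising the degree. It follows that $P_i\in\mathcal P$, and that $\mathbb E(U\mid X_i)$ is a multiple of $P_i$ for every $U\in\mathcal P$. Thus $\mathbb E(U\ln X_i)=c_i\mathbb E(UP_i)$, and the projection of $S$ onto $\mathcal P$ is $Q=\sum_i\alpha_ic_iP_i$.

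By (1) and (2),
$$
\mathbb E(P_iS)=\operatorname{Cov}(X_i^2,S)=\frac{d}{dt}\,\frac{\mu_i(1-\mu_i)}{t\alpha_0+1}\bigg|_{t=1}=-\frac{\alpha_i(1-\mu_i)}{(\alpha_0+1)^2}.
$$
Consequently, $\mathbb EQ^2=\mathbb E(QS)=J_2$. By (4), $1=\mathbb E(RQ)\le\sqrt{\rho J_2}$. ∎

**Theorem 1.** *For every $k\ge2$ and $\alpha\in\mathbb R_+^k$, every quadratic estimator satisfies $\rho>\rho_{\rm SA}$, and therefore*
$$
\det T<\det C .
$$

*Proof.* The Cauchy–Schwarz inequality gives
$$
\sum_i\beta_i^{\rm SA}\alpha_i=\frac{b}{(k-1)\alpha_0}\le\frac{\alpha_0}{k}\le\frac{\alpha_0}{2}.
$$
The functions $t/(t+\frac12)$ and $t/(t+1)$ are increasing and concave. By Lemma 6(ii) and Jensen's inequality,
$$
x<\kappa\sum_i\beta_i^{\rm SA}\frac{\alpha_i}{\alpha_i+\frac12}\le\kappa^2,\qquad
\sum_i\beta_i^{\rm SA}\frac{\alpha_i}{\alpha_i+1}\le\frac{\alpha_0}{\alpha_0+2}.
$$
Hence
$$
\rho_{\rm SA}J_2<(1+\kappa^2)\,\frac{\alpha_0(\alpha_0+3)}{2(\alpha_0+1)^2}=1-\frac{5\alpha_0^2+5\alpha_0+2}{2(\alpha_0+1)^4}<1.
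$$
Lemma 3 and Corollary 1 complete the proof. ∎

Theorem 1 covers M2 and the pooled estimator of Ng et al. (2011). It also covers every smooth weighting of the marginal moment estimates of $\alpha_0$, even with weights that depend on the sample mean and covariance matrix.

## 5 Stochastic comparison of SA and M2

To go beyond the determinant, we show that every entry in the last row of $B$ is no larger in absolute value for SA than for M2. The reason is that the weights of SA lie between those of PL and M2 in the likelihood ratio order.

**Lemma 4.** *If the coordinates are labeled so that $\alpha_1\le\dots\le\alpha_k$, then the sequences*
$$
\mu_i/\beta_i^{\rm SA},\qquad \beta_i^{\rm SA}/\beta_i^{\rm PL},\qquad \beta_i^{\rm M2}/\beta_i^{\rm SA}
$$
*are nondecreasing in $i$.*

*Proof.* The first ratio is $(k-1)\mu_i/(1-\mu_i)$, which increases with $\mu_i$. For the second,
$$
\frac{\beta_i^{\rm PL}}{\beta_i^{\rm SA}}=\frac{k-1}{J}\,y_i,\qquad y_i:=\frac{f(\alpha_i)-f(\alpha_0)}{1/\alpha_i-1/\alpha_0}. \tag{7}
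$$
The number $y_i$ is the slope of the chord of $w\mapsto f(1/w)$ between $1/\alpha_0$ and $1/\alpha_i$. This function is convex by Lemma 6(i), so $y_i$ is nonincreasing in $i$.

Denote the third ratio by $r_i$. For $i<j$, Proposition 3 gives
$$
r_j-r_i=\frac{(k-1)\alpha_0(\alpha_j-\alpha_i)}{\alpha_0+2}\left\{\frac{2(\alpha_0+1)}{b}-\frac{\alpha_0}{(\alpha_0-\alpha_i)(\alpha_0-\alpha_j)}\right\}.
$$
The term in braces is positive, since
$$
b\le\alpha_0^2-\alpha_i^2-\alpha_j^2=2(\alpha_0-\alpha_i)(\alpha_0-\alpha_j)-(\alpha_0-\alpha_i-\alpha_j)^2. \qquad ∎
$$

**Lemma 5.** *For every $j<k$,*
$$
\big|z_j^\top(\beta^{\rm PL}-\beta^{\rm SA})\big|\le\big|z_j^\top(\beta^{\rm PL}-\beta^{\rm M2})\big| .
$$

*Proof.* Label the coordinates as in Lemma 4. Write $\zeta=z_j$, $\sigma=\sigma_j$ and $c=\zeta^\top\beta^{\rm PL}$, and choose the sign of $\zeta$ so that $c\ge0$. From $F=ZZ^\top$ we get $FD\zeta=\sigma\zeta+c\,\eta$. Since $\mathbf 1^\top D\zeta=\alpha^\top\zeta=0$, this reads
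$$
\{f(\alpha_i)-\sigma\}\,\zeta_i=c\,\{f(\alpha_i)-f(\alpha_0)\},\qquad i\in[k]. \tag{8}
$$

Suppose that $c=0$. Then $\zeta$ is supported on indices with $f(\alpha_i)=\sigma$, and these indices share one value of $\alpha_i$. On the support, $\beta^{\rm SA}$ is therefore proportional to $\alpha$. Thus $\zeta^\top\beta^{\rm SA}=0$, and the left side of the inequality vanishes.

Suppose that $c>0$, and let $A=\{i:f(\alpha_i)>\sigma\}$, an initial segment of $[k]$. By (8), $\zeta$ is positive on $A$ and negative outside $A$. Both sets are nonempty because $\alpha^\top\zeta=0$. In particular $\sigma>f(\alpha_0)$, and (8) gives the stronger statement
$$
\zeta_i>c\quad(i\in A),\qquad \zeta_i<0\quad(i\notin A). \tag{9}
$$

Let $p$ and $q$ be vectors summing to one, with $p$ positive and $0\le\zeta^\top p\le c$. For every real $\tau$,
$$
\zeta^\top(q-p)=\sum_ip_i\Big(\frac{q_i}{p_i}-\tau\Big)\big(\zeta_i-\zeta^\top p\big).
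$$
By (9), the last factor is positive on $A$ and negative outside $A$. If $q_i/p_i$ is monotone, choose $\tau$ to separate its values on these two sets. We find that $\zeta^\top q\le\zeta^\top p$ if the ratio is nondecreasing, and $\zeta^\top q\ge\zeta^\top p$ if it is nonincreasing.

We apply this three times, using Lemma 4:

1. The pair $(p,q)=(\mu,\beta^{\rm SA})$ gives $\zeta^\top\beta^{\rm SA}\ge\zeta^\top\mu=0$.
2. The pair $(p,q)=(\beta^{\rm PL},\beta^{\rm SA})$ gives $\zeta^\top\beta^{\rm SA}\le c$.
3. These two bounds allow the pair $(p,q)=(\beta^{\rm SA},\beta^{\rm M2})$, which gives $\zeta^\top\beta^{\rm M2}\le\zeta^\top\beta^{\rm SA}$.

Therefore $0\le c-\zeta^\top\beta^{\rm SA}\le c-\zeta^\top\beta^{\rm M2}$. ∎

**Theorem 2.** *For every $k\ge2$ and $\alpha\in\mathbb R_+^k$,*
$$
\prod_{j=1}^m\lambda_j^{\rm SA}\le\prod_{j=1}^m\lambda_j^{\rm M2},\qquad m\in[k], \tag{10}
$$
*with strict inequality for $m=k$. Furthermore,*
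$$
\mathbb P(\mathcal L_{\rm SA}>t)<\mathbb P(\mathcal L_{\rm M2}>t)\qquad\text{for all }t>0.
$$

*Proof.* The matrices $B$ of the two estimators differ only in their last row. By Lemma 5 and Theorem 1, each entry of that row is no larger in absolute value for SA than for M2. Lemma 7 of the Appendix gives (10), and Theorem 1 gives strictness for $m=k$.

Inequality (10) says that $(\ln\lambda_j^{\rm SA})$ is weakly submajorized by $(\ln\lambda_j^{\rm M2})$. Hence there is a vector $\nu$, with $\nu_j\ge\lambda_j^{\rm SA}$ for all $j$, such that $(\ln\nu_j)$ is majorized by $(\ln\lambda_j^{\rm M2})$ (Marshall et al. 2011, 5.A.9). Strictness for $m=k$ forces $\nu\ne\lambda^{\rm SA}$. Since $(Y_j)$ has a positive density on $\mathbb R_+^k$,
$$
\mathbb P(\mathcal L_{\rm SA}>t)<\mathbb P\Big(\sum_j\nu_jY_j>t\Big)\le\mathbb P(\mathcal L_{\rm M2}>t),
$$
where the last step is Proposition 2. ∎

In particular, $\operatorname{tr}(FT)<\operatorname{tr}(FW)$, and the lowest efficiency of SA over all linear combinations is at least that of M2. The same ordering of the weights gives an unconditional componentwise result.

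**Corollary 2.** *If $\alpha_i=\min_j\alpha_j$, then $T_{ii}<W_{ii}$.*

*Proof.* Let $\|w\|^2=\sum_jw_j^2/\alpha_j$, and let $\mathbf e_i$ be the $i$-th unit vector. By (5), $C_{ii}/\alpha_i^2=\rho+\kappa\|\mathbf e_i-\beta\|^2$. Put
$$
d_j=\frac{\beta_j^{\rm SA}-\beta_j^{\rm M2}}{\alpha_j}=(1-r_j)\,\frac{\beta_j^{\rm SA}}{\alpha_j}.
$$
By Lemma 4, both factors on the right are largest at $j=i$. Also $r_i\le1$, because $\sum_j\beta_j^{\rm SA}r_j=1$. Thus $d_i=\max_jd_j$, and
$$
\|\mathbf e_i-\beta^{\rm M2}\|^2-\|\mathbf e_i-\beta^{\rm SA}\|^2=\|\beta^{\rm SA}-\beta^{\rm M2}\|^2+2\Big(d_i-\sum_j\beta_j^{\rm SA}d_j\Big)\ge0.
$$
The claim follows from $\rho_{\rm SA}<\rho_{\rm M2}$. ∎

*Remark 1.* Oikonomidis and Trevezas (2026) observed that at $\alpha=(0.2,5,10)$ both M1 and M2 estimate $\alpha_2$ with smaller asymptotic variance than SA. Evaluating Lemma 2 at this point gives the following rounded values.

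| Estimator | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | $\mathbb E\mathcal L$ | $\det(FC)$ |
|---|---|---|---|---|---|
| PL | 2.56 | 1.004 | 1.000 | 4.56 | 2.56 |
| SA | 2.70 | 1.023 | 1.003 | 4.73 | 2.77 |
| M2 | 6.15 | 1.046 | 1.001 | 8.19 | 6.44 |

Here the mean limiting loss of M2 exceeds that of SA by more than 70%. The column $\lambda_3$ shows that the products in (10) cannot be replaced by individual canonical variances.

## 6 Bounds on the possible improvement over SA

By Corollary 1, PL is optimal among mean-matching estimators, but it has no closed form. We now show that SA is uniformly close to it.

**Theorem 3.** *Let $k\ge2$ and $\alpha\in\mathbb R_+^k$. For every mean-matching estimator,*
$$
\det T<\tfrac98\det C\qquad\text{and}\qquad \lambda_j^{\rm SA}<\tfrac98\,\lambda_j,\quad j\in[k].
$$
*Consequently, $\mathcal L_{\rm SA}$ is stochastically smaller than $\frac98\mathcal L$.*

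*Proof.* Lemma 6(iii) gives $y_i<1-\kappa g(\alpha_i)/2$. Since the weights of PL sum to one, (7) implies
$$
\frac{J}{k-1}=\sum_i\beta_i^{\rm SA}y_i<1-\frac x2 .
$$
Together with (6), this yields
$$
J\rho_{\rm SA}<(1+x)\Big(1-\frac x2\Big)=\frac98-\frac12\Big(x-\frac12\Big)^2\le\frac98 .
$$
By Corollary 1, the ratios $\lambda_j^{\rm SA}/\lambda_j^{\rm PL}$ are at least $1$ and have product $J\rho_{\rm SA}$. Each ratio is therefore less than $9/8$, as is their product. Finally, $\lambda_j^{\rm PL}\le\lambda_j$ for all $j$. ∎

Thus, asymptotically, SA with nine observations for every eight fits at least as well as any mean-matching competitor. Note that the first bound concerns the whole $k\times k$ determinant, not its $k$-th root.

**Proposition 4.**

1. *For every odd $k\ge3$, $\sup_\alpha\det T/\det C_{\rm PL}=9/8$.*
2. *For $k=3$, $\sup_\alpha\mathbb E\mathcal L_{\rm SA}/\mathbb E\mathcal L_{\rm PL}=9/8$.*
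3. *For every $k\ge2$, both ratios are unbounded when SA is replaced by M2.*

*Proof.* We use the standard expansions $f(t)=1/t+O(t)$ as $t\to0$ and $f(t)=1+1/(2t)+O(t^{-2})$ as $t\to\infty$.

Let $k=2m+1$. Take $m$ parameters equal to $1/L$ and $m+1$ equal to $L$, and let $L\to\infty$. The total SA weight of each group tends to $1/2$. The pair $(g(\alpha_i),y_i)$ tends to $(0,1)$ in the first group and to $(1,\frac12)$ in the second. Hence $x\to\frac12$, $J/(k-1)\to\frac34$ and $J\rho_{\rm SA}\to\frac98$. This proves the first claim.

For the second, take $\alpha=(1/L,L,L)$. By (5),
$$
\mathbb E\mathcal L=\operatorname{tr}(FC)=\kappa\Big\{\sum_if(\alpha_i)-f(\alpha_0)-2\eta^\top\beta+J\sum_i\frac{\beta_i^2}{\alpha_i}\Big\}+J\rho .
$$
Since $J\to\frac32$, both SA and PL satisfy $\mathbb E\mathcal L/L=1-2\beta_1+\frac32\beta_1^2+o(1)$. We have $\beta_1^{\rm SA}\to\frac12$ and $\beta_1^{\rm PL}\to\frac23$. The two limits are $\frac38$ and $\frac13$, with ratio $\frac98$.

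For the third, take $\alpha=\varepsilon\mathbf 1$ and let $\varepsilon\to0$. Then $J\to k-1$ and $J_2\to0$, so $J\rho_{\rm M2}\to\infty$ by Lemma 3. This quantity is the ratio of determinants, and by Lemma 2 it is also a lower bound for $\mathbb E\mathcal L_{\rm M2}$. On the other hand, $\sigma_j=f(\varepsilon)$ for all $j<k$, so $\mathbb E\mathcal L_{\rm PL}=1+(k-1)\kappa f(\varepsilon)$ stays bounded. ∎

## 7 Concluding remarks

When accuracy is measured on the fitted distribution, SA is asymptotically better than M2 on the entire parameter space. The known reversals affect individual parameters or linear combinations, and they never affect the smallest parameter. Moreover, any gain over SA beyond a factor $9/8$ requires replacing the sample mean as the estimator of the mean composition. The bound is relative to the mean-matching class, and the unrestricted maximum likelihood estimator can be far better when a parameter is small.

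Two questions are left open. For $k\ge3$, M1 is not mean-matching, and we have not compared its limiting loss with that of SA. We have also not determined the exact supremum of $\det T/\det C_{\rm PL}$ for even $k$.

## Appendix

Part (ii) of the next lemma is a known bound (Guo et al. 2015), also used by Oikonomidis and Trevezas (2026), as is the integral representation in the proof of (i). The inequality $\psi_1^2+\psi_1'>0$ used for (iii) is known as well (Alzer 2004). We include short proofs.

**Lemma 6.**

*(i) The function $w\mapsto f(1/w)$ is strictly increasing and convex on $(0,\infty)$.*

*(ii) For $t>0$, $g(t)<t/(t+\frac12)$.*

*(iii) For $0<t<a$,*
$$
\frac{f(t)-f(a)}{1/t-1/a}<1-\frac{a}{2(a+1)}\,g(t).
$$

*Proof.* (i) The Laplace representation of $\psi_1$ gives
$$
f(1/w)=\int_0^\infty e^{-r}\omega(wr)\,dr,\qquad \omega(r)=\frac{r}{1-e^{-r}}=\frac r2+\frac r2\coth\frac r2 .
$$
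The function $r\coth r$ exceeds $1$, tends to $1$ at $0$, and has second derivative $2(r\coth r-1)/\sinh^2r>0$. Thus $\omega$ is strictly increasing and convex, which proves (i). Also $\omega(r)>1+r/2$, so
$$
\psi_1(t)>\frac1t+\frac1{2t^2}. \tag{11}
$$

(ii) Sum the inequality $(t+n)^{-2}<(t+n-\frac12)^{-1}-(t+n+\frac12)^{-1}$ over $n\ge1$.

(iii) Let $G=\psi_1^2+\psi_1'$. The recurrence for $\psi_1$ and (11) give
$$
G(t)-G(t+1)=\frac2{t^2}\Big\{\psi_1(t)-\frac1t-\frac1{2t^2}\Big\}>0.
$$
Since $G$ vanishes at infinity, $G>0$. Hence $\theta(t)=1/\psi_1(t+1)-t$ is strictly decreasing, and $\theta>\frac12$ by (ii). As $g(t)=t/\{t+\theta(t)\}$,
$$
g(a)-g(t)=\frac{a\theta(t)-t\theta(a)}{\{a+\theta(a)\}\{t+\theta(t)\}}>\frac{(a-t)\,\theta(a)}{\{a+\theta(a)\}\{t+\theta(t)\}}.
$$
Therefore
$$
1-\frac{f(t)-f(a)}{1/t-1/a}=\frac{at\,\{g(a)-g(t)\}}{a-t}>\frac{a\theta(a)}{a+\theta(a)}\,g(t)>\frac{a}{2a+1}\,g(t),
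$$
which implies (iii). ∎

**Lemma 7.** *Let $\Delta$ be a fixed diagonal matrix of order $k-1$. Let $B(w)$ be the $k\times k$ matrix whose first $k-1$ rows are $(\Delta\ \ 0)$ and whose last row is $w^\top$. For every $m\in[k]$, the product of the $m$ largest singular values of $B(w)$ depends only on $|w_1|,\dots,|w_k|$ and is nondecreasing in each of them.*

*Proof.* The product equals the operator norm of the $m$-th compound matrix of $B(w)$, whose entries are the $m\times m$ minors. These minors are affine in $w$, so the product is a convex function of $w$.

For $j<k$, changing the sign of $w_j$ amounts to multiplying row $j$ and column $j$ by $-1$. Changing the sign of $w_k$ amounts to multiplying the last column by $-1$. Neither operation alters the singular values. The product is thus even and convex in each $w_j$, and hence nondecreasing in $|w_j|$. ∎

## References

Alzer H (2004) Sharp inequalities for the digamma and polygamma functions. *Forum Math* 16:181–221

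Chang JH, Lee SK, Kim HM (2023) An asymptotically efficient closed-form estimator for the Dirichlet distribution. *Stat* 12:e640

Gong G, Samaniego FJ (1981) Pseudo maximum likelihood estimation: theory and applications. *Ann Stat* 9:861–869

Guo BN, Qi F, Zhao JL, Luo QM (2015) Sharp inequalities for polygamma functions. *Math Slovaca* 65:103–120

Hwang JT (1985) Universal domination and stochastic domination: estimation simultaneously under a broad class of loss functions. *Ann Stat* 13:295–314

Marshall AW, Olkin I, Arnold BC (2011) *Inequalities: Theory of Majorization and Its Applications*, 2nd edn. Springer

Minka TP (2000) Estimating a Dirichlet distribution. Technical report

Ng KW, Tian GL, Tang ML (2011) *Dirichlet and Related Distributions: Theory, Methods and Applications*. Wiley

Oikonomidis I, Trevezas S (2023) Moment-type estimators for the Dirichlet and the multivariate gamma distributions. arXiv:2311.15025

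Oikonomidis I, Trevezas S (2026) Asymptotic efficiency comparison of explicit Dirichlet shape estimators. arXiv:2611.26124

Papadatos N (2022) On point estimators for Gamma and Beta distributions. arXiv:2205.10799

Tamae H, Irie K, Kubokawa T (2020) A score-adjusted approach to closed-form estimators for the gamma and beta distributions. *Jpn J Stat Data Sci* 3:543–561

Ye ZS, Chen N (2017) Closed-form estimators for the gamma distribution derived from likelihood equations. *Am Stat* 71:177–181

Yu Y (2011) Some stochastic inequalities for weighted sums. *Bernoulli* 17:1044–1053
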